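# Prentice's definition is enough: learning before-and-after AI surrogates from routine records

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial intelligence (AI) model trained on untreated patients can be applied before and after a treatment to estimate its effect on an unobserved outcome. The usual justification requires the outcome to be independent of treatment and of patient selection given the measurement. Measurement noise alone breaks this condition. We show that Prentice's original definition of a surrogate suffices: changes in health that leave the distribution of the measurement unchanged must leave the mean outcome unchanged. Suppose untreated patients are seen at Poisson visits whose rate may depend on their hidden health state. Then this condition is necessary and sufficient to identify the effects of all treatments satisfying positivity. The disease dynamics, the noise distribution and confounding by the hidden state are unrestricted. No treated outcomes, completeness condition or bound on instrument strength are needed. With $N$ untreated patients, $n$ treated patients and $M$ candidate models, a one-pass training rule has estimation error of order $n^{-1/2}+(\log M/N)^{1/4}$ under an overlap condition, and this rate is minimax optimal. We also give finite-sample confidence intervals and show that identification fails when visits follow a fixed schedule.

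## 1 Introduction

The outcomes that matter most in medicine can take years to occur, and a new treatment often has to be judged sooner. Dean et al. (2026) propose a way to shorten the wait. A model is trained on untreated patients to predict an outcome, such as heart failure, from a cheap measurement, such as an electrocardiogram (ECG). Each treated patient gives one ECG before treatment and one after. The average change in predicted risk estimates the treatment effect. Their proof of validity requires that, given the ECG, the outcome depends neither on the treatment nor on how patients were chosen for it.

These conditions can fail simply because an ECG is a noisy reading of the heart. A good predictor discounts an unusual reading, since part of it is probably noise. It therefore also discounts a real change caused by a drug. In the simulations of Dean et al., the treatment acts on a quantity that the measurement tracks, yet noise produces a large bias. They remove it using outcomes from treated patients, which are the outcomes a surrogate was meant to replace.

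One would like to assume only that the effect of treatment shows up in the measurement. This is how Prentice (1989) defined a surrogate, before proposing conditional independence as a working criterion. The definition tolerates noise, but it does not say how to convert a change in the measurement into a change in the outcome. Existing methods obtain that conversion from further knowledge. The measurement is assumed to mediate the effect (Athey et al., 2025), or to be a consequence of the outcome (Rambachan et al., 2024). Alternatively, an instrument is assumed to be complete, that is, informative about every aspect of the hidden state (Imbens et al., 2025; Hung and Chen, 2026).

We show that routine-care records already contain the conversion. When visits arrive at random, Prentice's definition identifies the treatment effect (Proposition 1). The surrogate can be learned by pairing the residual at each visit with the features of the preceding visit, and this attains the optimal rate (Propositions 2 and 3). Both results come from one inequality. Under random visiting, the bias of a model is detected by the preceding measurement, however fast or irreversible the disease process is. Thus the relevance of the instrument, which is usually assumed, can be proved.

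## 2 Problem Setup

### 2.1 Mathematical Notation

An untreated patient has a hidden health state $Z_t$ from cohort entry at time $0$ until the record ends at time $\zeta$. The law of $Z_0$ is $\nu$. Visits occur at times $t_1<\dots<t_J$. Visit $j$ yields a measurement $X_j$ and a label $Y_j\in[-1,1]$, the outcome that the measurement is meant to predict. As in Dean et al. (2026), the prediction horizon is an input to the model. We treat it, like any other covariate, as a coordinate of both the state and the measurement. These take values in arbitrary Polish spaces.

The dataset $\mathcal D_{train}$ consists of $N$ independent records $(X_j,Y_j)_{j\le J}$. Only the order of the visits is needed. Sums over $j$ run over all indices for which the terms exist.

Three unknown objects describe the untreated population:

- The **prognosis** $g(z)$ is the expected label in state $z$.
- The **measurement kernel** $K$ acts by $Kh(z)=\mathbb E[h(X)\mid Z=z]$.
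- The **next-visit kernel** $G$ gives the expected value $Gf(z)$ of $f$ at the next visit, starting from state $z$. The value counts as zero if there is no further visit.

Let $\pi(f)=\mathbb E\sum_j f(Z_{t_j})$ be the pooled measure of states at visits. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. We write $\|\cdot\|_*$ for the norm of $L^2(\pi_*)$, where $\pi_*=\pi+\nu/2$.

Independently, we observe $n$ i.i.d. treated patients,
$$\mathcal D_{obs}=\{(X_i^{pre},X_i^{post})\}_{i=1}^n.$$
Their hidden states at the two measurements are $Z^{pre}$ and $Z^{post}$. The target is the average treatment effect on the treated,
$$\mathrm{ATT}=\mathbb E[Y(1)-Y(0)].$$

### 2.2 Causal Effect Estimation with a Noisy Measurement

A **score** is a bounded measurable function $h$ of the measurement. Each score gives an estimator
$$\widehat{\mathrm{ATT}}(h)=\frac1n\sum_{i=1}^n\{h(X_i^{post})-h(X_i^{pre})\}.$$
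Let $w^{pre},w^{post}$ be the densities of $Z^{pre},Z^{post}$ with respect to $\pi$, and put $w=w^{post}-w^{pre}$. Assumptions 1 and 2 below give
$$\mathbb E\,\widehat{\mathrm{ATT}}(h)-\mathrm{ATT}=\langle w,Kh-g\rangle.\tag{1}$$
Regression makes the prediction error average to zero given the measurement. Equation (1) asks instead that it average to zero given the state, so that $Kh=g$. The difficulty is that the state is never observed.

## 3 Causal Identification under Prentice's Definition

For a score $h$, define from the untreated records
$$L(h)=\lim_{m\to\infty}\sum_{k=1}^m(-1)^{k-1}\binom mk\,\mathbb E\sum_j h(X_j)h(X_{j+k})\;-\;2\,\mathbb E\sum_j h(X_j)Y_j.$$
The first term extrapolates products of scores $k$ visits apart back to lag zero. Let $V$ be the closure in $L^2(\pi)$ of $\{Kh:h\text{ a score}\}$, and let $\Pi$ be the orthogonal projection onto $V$.

**Proposition 1.** Suppose Assumptions 1–4 below hold.

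(i) The limit defining $L(h)$ exists. For every sequence of scores with $L(h_r)\to\inf_hL(h)$,
$$\lim_{r\to\infty}\mathbb E[h_r(X^{post})-h_r(X^{pre})]=\mathrm{ATT}-\langle w-\Pi w,\;g-\Pi g\rangle.$$

(ii) Assumption 5 is equivalent to $g\in V$. Under it, this limit identifies the ATT.

(iii) If Assumption 5 fails, there are two treatments satisfying Assumptions 1 and 2 that give the same law for the data and different ATTs. Even full knowledge of the untreated hidden process cannot distinguish them.

### Standard Assumptions

**Assumption 1** (Sufficiency of the State). Among treated patients, $X^{pre}$ given $Z^{pre}$ and $X^{post}$ given $Z^{post}$ follow the kernel $K$, and
$$\mathbb E[Y(0)\mid Z^{pre}]=g(Z^{pre}),\qquad \mathbb E[Y(1)\mid Z^{post}]=g(Z^{post}).$$

Clinicians may select patients using their hidden state and their whole earlier history. Treatment may change the state in any way, after which the natural course resumes. The decision must not use the noise in $X^{pre}$ itself. This is the situation when a baseline ECG is ordered because treatment has been decided on.

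**Assumption 2** (Positivity). The densities $w^{pre}$ and $w^{post}$ exist and belong to $L^2(\pi)$.

### Assumptions on Training Data

**Assumption 3** (Hidden State and Independent Noise). The process $Z$ is a right-continuous, time-homogeneous Markov process with lifetime $\zeta$. There is a measurable outcome process $y_t\in[-1,1]$ with
$$\mathbb E[y_t\mid Z_s,\ s\le t]=g(Z_t)\qquad\text{for }t<\zeta.$$
Given the paths $(Z,y)$ and the visit times, all measurements and labels are independent, $X_j$ has law $K(Z_{t_j},\cdot)$, and $Y_j$ has mean $y_{t_j}$.

In the ECG example, $Y_j=y_{t_j}$ indicates heart failure by the endpoint date. The state may contain age, calendar time and the patient's past. No stationarity or smoothness is required. Any persistent component of the noise belongs to the state.

**Assumption 4** (Routine Visits). Given $(Z,y)$, the visits form a Poisson process on $[0,\zeta)$ with intensity $\lambda(Z_t)$, for an unknown function $\lambda\ge0$. Also, $0<\mathbb E J^2\le S^2<\infty$.

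Visits may therefore be informative: sicker patients can be seen more often.

### The Assumption for AI Surrogacy

**Assumption 5** (Prentice's Definition). If two distributions of the state, with densities in $L^2(\pi)$, give the same distribution of the measurement, then they give the same mean prognosis.

This is one direction of Prentice's definition, stated for means and required of all treatments. If the regression of the outcome on the measurement is the same under every treatment, it holds. It also holds in many noisy settings where that criterion fails. Examples are a state in $\mathbb R^d$ observed with additive Gaussian noise of any variance, and finitely many states with linearly independent measurement distributions. The measurement need not reveal the whole state, and the equation $Kh=g$ need not have an exact solution.

The following inequality drives our results. It and Proposition 1 are proved in Appendix B.

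**Lemma 1.** Under Assumptions 3 and 4, every $f\in L^2(\pi)$ satisfies
$$\|Gf\|_*^2\le\langle f,Gf\rangle,$$
and the right side vanishes only if $f=0$.

To see its use, suppose $Kh^\circ=g$, and let $h$ be another score with bias $e=Kh-g$. Then
$$\mathbb E\sum_j (h-h^\circ)(X_j)\,\{h(X_{j+1})-Y_{j+1}\}=\langle e,Ge\rangle\ge\|Ge\|_*^2.$$
So the difference between a biased score and an unbiased one, evaluated at the preceding visit, is always an instrument that exposes the bias.

## 4 Estimation and Inference of Treatment Effects

We measure overlap by the smallest $\Gamma\in[0,\infty]$ such that
$$|\langle w,f\rangle|\le\Gamma\,\|Gf\|_*\qquad\text{for all bounded }f.\tag{2}$$
This constant involves neither the measurement kernel nor the outcome. In two basic designs it is bounded by an ordinary positivity constant.

**Lemma 2.**

(a) If $w^{pre}\pi=(v^{pre}\pi_*)G$ and $w^{post}\pi=(v^{post}\pi_*)G$, then $\Gamma\le\|v^{post}-v^{pre}\|_*$.

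(b) Suppose $\lambda>0$ and $Z$ is a jump process whose total rate of changing state or ending is at most $\rho\lambda(z)$. Then $\|f\|\le(1+2\rho)\|Gf\|$ for bounded $f$, and so $\Gamma\le(1+2\rho)\|w\|$.

Part (a) allows arbitrary dynamics. It covers the design in which $X^{pre}$ comes from the first routine visit after the decision to treat, and $X^{post}$ from the first routine visit after treatment ends. Here $v^{post}$ is the density of the state when treatment ends. Likewise, $v^{pre}$ is its density at the decision, divided by the probability of a subsequent visit. Part (b) allows arbitrary measurement times, including a fixed interval.

In design (a), a patient may die or reach the endpoint before the second visit. That patient's outcome then replaces $h(X^{post})$, and $w^{post}$ is a sub-probability density. Such patients contribute no bias, so (1) and the bounds below are unchanged.

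Let $\psi_1,\dots,\psi_M$, with $M\ge2$, be fixed candidate scores bounded by $B\ge1$. They might be pretrained models, signed and scaled coordinates of an embedding, or a finite net of a model class. For $\theta$ in the probability simplex, put
$$h_\theta=\sum_k\theta_k\psi_k,\qquad \varepsilon=\min_\theta\|Kh_\theta-g\|.$$
Start from uniform weights $\theta_1$. For untreated patient $i=1,\dots,N$, compute
$$\ell_{ik}=\sum_j\psi_k(X_{ij})\,\{h_{\theta_i}(X_{i,j+1})-Y_{i,j+1}\},\qquad \theta_{i+1,k}\propto\theta_{ik}\,e^{-\eta\ell_{ik}},\tag{3}$$
with $\eta=(B^2S)^{-1}\sqrt{\log M/(2N)}$. Return $\hat h=N^{-1}\sum_{i\le N}h_{\theta_i}$. Least squares would multiply each residual by the features of the same visit. Rule (3) uses those of the preceding visit.

**Proposition 2.** Suppose Assumptions 1–4 hold, and let
$$\delta=\varepsilon+2B\sqrt S\left(\frac{\log M}{N}\right)^{1/4}.$$
Then $\mathbb E\|G(K\hat h-g)\|_*^2\le\delta^2$, and
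$$\Big(\mathbb E\{\widehat{\mathrm{ATT}}(\hat h)-\mathrm{ATT}\}^2\Big)^{1/2}\le\Gamma\delta+\frac{2B}{\sqrt n}.$$

The score is trained once and serves every treatment. Under Assumption 5, $\varepsilon\to0$ as the candidates run through a dense sequence, such as the rational-valued simple functions on a countable generating algebra. Letting $M$ and $B$ grow slowly with $N$ therefore gives consistency whenever $\Gamma<\infty$.

None of the three error terms can be improved in general.

**Proposition 3.** There is a universal $c>0$ with the following property. For all $n,N\ge1$, $M\ge2$ and $\varepsilon_0\in[0,1]$, there is a set of at most $M$ candidates, bounded by $1$, such that every estimator has root mean squared error at least
$$c\,\min\left\{1,\ \varepsilon_0+\left(\frac{\log M}{N}\right)^{1/4}+\frac1{\sqrt n}\right\}$$
in some model satisfying Assumptions 1–4 with $\Gamma\le3$, $\mathbb EJ^2\le3$ and $\varepsilon\le\varepsilon_0$. This remains true if visit dates are observed.

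For $M\ge N$, the rate $(\log M/N)^{1/4}$ is also the optimal root mean squared error for fitting a convex combination in ordinary regression (Tsybakov, 2003). For large candidate sets, a valid surrogate is thus learned at the same rate as a predictor.

For inference, associate with each untreated record the matrix with entries
$$\sum_j\psi_k(X_j)\{\psi_l(X_{j+1})-Y_{j+1}\}.\tag{4}$$
Split the records into $k_0=\lceil8\log(2M^2/\alpha)\rceil$ blocks of size $N_0=\lfloor N/k_0\rfloor\ge1$. Let $\hat A$ be the entrywise median of the block averages. Put $\hat d_k=\widehat{\mathrm{ATT}}(\psi_k)$ and
$$u_N=\frac{4B^2S}{\sqrt{N_0}},\qquad s_n=B\sqrt{\frac{8\log(4M/\alpha)}n}.$$
Let $\hat\Theta$ be the set of $\theta$ in the simplex with $\|\hat A\theta\|_\infty\le u_N$.

**Proposition 4.** Suppose Assumptions 1–4 hold and $\varepsilon=0$. With probability at least $1-\alpha$, the set $\hat\Theta$ is nonempty and the interval
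$$\Big[\min_{\theta\in\hat\Theta}\theta^\top\hat d-s_n,\ \ \max_{\theta\in\hat\Theta}\theta^\top\hat d+s_n\Big]$$
contains the ATT and has length at most $4\Gamma\sqrt{u_N}+4s_n$.

The endpoints are two linear programs, and computing them does not require $\Gamma$. Given a bound on $\Gamma$, untreated records can also be used to audit a score without any surrogacy assumption.

**Proposition 5.** Suppose Assumptions 1–4 hold and $\Gamma<\infty$. For any score $h$, with residuals $r_j=h(X_j)-Y_j$,
$$\{\mathbb E\,\widehat{\mathrm{ATT}}(h)-\mathrm{ATT}\}^2\le\Gamma^2\,\mathbb E\sum_jr_jr_{j+1}.$$
If the outcome is concurrent, meaning $y_t=g(Z_t)$, then $\mathbb E\sum_jr_jr_{j+1}=0$ if and only if $Kh=g$.

The concurrent case covers a costly reference test, such as an echocardiogram, that the score is meant to replace. For distant outcomes the bound is conservative, because the residuals also share the unpredictable part of the future. Proofs for this section are in Appendix D.

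## 5 Heterogeneous Effect Estimation

The first bound in Proposition 2 does not refer to the treated population. The same $\hat h$ therefore applies to every subgroup in which Assumptions 1 and 2 hold, with that subgroup's $\Gamma$. Subgroups can be defined by covariates and history recorded before $X^{pre}$.

There is also a statement about individuals. Suppose we are in the setting of Lemma 2(b), and each measurement follows $K$ conditionally on both states. Write $\hat e=K\hat h-g$. Given the training data,
$$\mathbb E[\hat h(X^{post})-\hat h(X^{pre})\mid Z^{pre},Z^{post}]=g(Z^{post})-g(Z^{pre})+\hat e(Z^{post})-\hat e(Z^{pre}).$$
By Cauchy–Schwarz, Lemma 2(b) and Proposition 2, the last two terms together have mean absolute value at most
$$(\|w^{pre}\|+\|w^{post}\|)(1+2\rho)\,\delta.$$
A single patient's contrast remains noisy, but it becomes unbiased for the change in that patient's own prognosis as $\delta\to0$.

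## 6 An Example with Scheduled Visits

Irregular visiting is essential to these results.

**Proposition 6.** Replace Assumption 4 by visits at the fixed times $0,1,\dots,J-1$, for any $J\ge2$. Then Assumptions 1, 2, 3 and 5 do not identify even the sign of the ATT.

*Proof.* Fix $a\in[1/2,1]$ and put $b=1/(2a)$. Let $U$ be a fair sign, and let the outcome $Y$ be a sign with mean $bU$ given $U$. Every label equals $Y$. The state and the measurement both record the time, together with the following.

| Time | State | Measurement | Score with $Kh=g$ |
|---|---|---|---|
| $t<1/2$ | blank | blank | $0$ |
| $1/2\le t<3/2$ | $U$ | a sign with mean $aU$ | $(b/a)x$ |
| $t\ge3/2$ | $Y$ | $Y$ | $x$ |

The last column verifies Assumption 5. The measurement at time $1$ and the outcome are fair signs with correlation $ab=1/2$. Hence the untreated law does not depend on $a$.

Measure treated patients at times $0$ and $1$, and let treatment give $U$ the mean $1/(4a)$. Then $X^{post}$ has mean $1/4$ for every $a$, but $\mathrm{ATT}=1/(8a^2)$.

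For the sign, take two independent hidden signs, read with parameters $a_1,a_2$, and let $Y$ have mean $(b_1U_1+b_2U_2)/2$. Let treatment give them the means $1/(4a_1)$ and $-1/(4a_2)$. The law of the data is again fixed, while $\mathrm{ATT}=(a_1^{-2}-a_2^{-2})/16$. $\square$

At $a=1$ the measurement is exact, and the regression $x/2$ of Athey et al. (2025) and Dean et al. (2026) is correct. At $a=1/2$ the measurement is a noisy consequence of the outcome, and the score $2x$ of Rambachan et al. (2024) is correct. Scheduled visits cannot tell these cases apart. Routine visits sometimes give two readings of the same $U$. Their covariance is $a^2$, which determines the correct score in both cases and in all cases between them.

## 7 Discussion

Prentice's definition says only when a treatment has no effect. With routine records it also determines the size of the effect. The training objective has to change for this to work, since the most accurate predictor is generally a biased surrogate.

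The closest earlier methods learn a solution of $Kh=g$, called a bridge function, from an instrument. They assume completeness or the existence of a second bridge function (Miao et al., 2018; Kallus et al., 2021; Imbens et al., 2025; Hung and Chen, 2026). Finite-sample results for partially observed processes likewise depend on how well the observed history reveals the state (Uehara et al., 2023; Zhang and Jiang, 2024). Those conditions can give faster rates. Our results replace them with a condition on how visits arise, and Proposition 3 gives the exact cost in rate. Appendix A has further comparisons.

Several limitations remain. Assumption 5 is substantive, and a treatment can still act through a pathway that the measurement misses. A richer state makes Assumption 1 easier to satisfy but Assumptions 2 and 5 harder. Assumption 4 excludes visits prompted by the result of an earlier measurement. Our conditions do not contain those of Dean et al. as a special case, because theirs permit selection on the noise in $X^{pre}$. Finally, we have not evaluated the estimator on clinical data.

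In practice the training cohort also loses patients as they start treatment. Appendix C shows that the rate in Proposition 2 survives when that loss depends on the hidden state.

## A Connection to Earlier Work

We use neither of the two sequential conditions of Dean et al. (2026), their Assumptions 3 and 4. In the untreated cohort these together imply
$$\mathbb E[Y\mid X^{pre}]=\mathbb E[Y\mid X^{pre},X^{post}]=\mathbb E[Y\mid X^{post}].$$
If the two measurements have a strictly positive joint density, a function of one can equal a function of the other only if both are constant. With such noise, the two conditions hold exactly only for a model with no predictive value.

Using a lagged measurement as an instrument is an old idea (Griliches and Hausman, 1986). Its nonparametric versions rely on injectivity or completeness (Hu and Schennach, 2008; Deaner, 2018). For surrogates, Bibaut et al. (2023) use past experiments as instruments, and Lal et al. (2026) study many noisy proxies in a linear factor model.

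Assumption 4 is a standard model of informative visits (Lange et al., 2015). The advantages of Poisson sampling go back to Shapiro and Silverman (1960), and Duffie and Glynn (2004) use state-dependent sampling to estimate observed Markov processes. It is also classical that a conditionally Poisson process determines the law of its random intensity (Last and Penrose, 2017, Chapter 13). With exact dates, that fact offers another route to $\|Kh\|^2$, through nearly simultaneous visits. Lemma 1 removes the need for dates and gives a rate that is uniform over the hidden dynamics.

Lemma 1 is a probabilistic form of the firm nonexpansiveness of resolvents (Minty, 1962). Related monotonicity arguments underlie temporal-difference learning (Tsitsiklis and Van Roy, 1997) and the estimators of Juditsky and Nemirovski (2019). The regret bound below is standard (Cesa-Bianchi and Lugosi, 2006). Proposition 4 combines median-of-means estimates with test inversion in the manner of Anderson and Rubin (1949).

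## B Identification Proof

Let $\Lambda_t=\int_0^{t\wedge\zeta}\lambda(Z_s)\,ds$. Since $\mathbb E\Lambda_\infty=\mathbb EJ$, it is finite. Let $\mathcal F_t$ be the history of $Z$. For a process $F$ determined by the paths $(Z,y)$, with $\mathbb E\int F^2d\Lambda<\infty$, define
$$(\mathcal GF)_t=\int_t^\infty e^{-(\Lambda_s-\Lambda_t)}F_s\,d\Lambda_s.$$
Given the paths, this is the expected value of $F$ at the first visit after $t$. Likewise, $\mathcal G^kF$ is its expected value at the $k$th such visit. We need three facts.

First, $\varphi=\mathcal GF$ is absolutely continuous, with $d\varphi=(\varphi-F)\,d\Lambda$ and $\varphi_\infty=0$. Multiplying by $\varphi$ and integrating gives, along each path,
$$\int F\varphi\,d\Lambda=\int\varphi^2d\Lambda+\tfrac12\varphi_0^2.\tag{5}$$
By Cauchy–Schwarz, both sides are at most $\int F^2d\Lambda$. This justifies the expectations below.

Second, the Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that a Poisson process $\xi$ with intensity $d\Lambda$ satisfies
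$$\mathbb E\sum_{t\in\xi}\Phi(t,\xi)=\int\mathbb E\,\Phi(t,\xi\cup\{t\})\,d\Lambda_t.$$
Applying it conditionally on the paths gives $\pi(f)=\mathbb E\int f(Z_t)\,d\Lambda_t$ and, for two such processes $F,F'$,
$$\mathbb E\sum_jF'_{t_j}F_{t_{j+k}}=\mathbb E\int F'_t\,(\mathcal G^kF)_t\,d\Lambda_t.\tag{6}$$

Third, if $\mathbb E[F_s\mid\mathcal F_s]=f(Z_s)$ for $s<\zeta$, then
$$\mathbb E[(\mathcal GF)_t\mid\mathcal F_t]=Gf(Z_t).\tag{7}$$
Indeed, the weight on $F_s$ in $(\mathcal GF)_t$ is $\mathcal F_s$-measurable. We may therefore replace $F_s$ by $f(Z_s)$ and apply the Markov property at $t$.

Combining (6), (7) and the independence of the noise gives, for scores $h,h'$,
$$\begin{aligned}
\mathbb E\sum_jh'(X_j)h(X_{j+k})&=\langle Kh',G^kKh\rangle&&(k\ge1),\\
\mathbb E\sum_jh'(X_j)Y_{j+k}&=\langle Kh',G^kg\rangle&&(k\ge0).
\end{aligned}\tag{8}$$

***Proof of Lemma 1.*** For $F$ and $f$ as in (7), take expectations in (5) and apply the conditional Jensen inequality:
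$$\mathbb E\int F\varphi\,d\Lambda\ \ge\ \pi\big((Gf)^2\big)+\tfrac12\nu\big((Gf)^2\big)=\|Gf\|_*^2.\tag{9}$$
For $F_t=f(Z_t)$, the left side is $\langle f,Gf\rangle$ by (7). If it is zero, then (5) shows that $\varphi=0$ almost everywhere for $d\Lambda$. As a function of $\Lambda$, the process $\varphi$ is absolutely continuous, so it vanishes identically. Hence $F=\varphi-d\varphi/d\Lambda=0$ almost everywhere, and $f=0$ in $L^2(\pi)$. $\square$

***Proof of Proposition 1.*** We first show that $(I-G)^mf\to0$ for every $f\in L^2(\pi)$. By Lemma 1,
$$\|(I-G)f\|^2=\|f\|^2-2\langle f,Gf\rangle+\|Gf\|^2\le\|f\|^2-\|Gf\|^2.$$
Thus $I-G$ is a contraction, and iterating gives $\sum_{m\ge0}\|(I-G)^mGf\|^2\le\|f\|^2$. So $(I-G)^m$ tends to zero on the range of $G$, and therefore on its closure. This range is dense: if $f$ is orthogonal to it, then $\langle f,Gf\rangle=0$, and $f=0$ by Lemma 1.

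(i) By (8) and the binomial theorem, the $m$th sum in the definition of $L(h)$ equals $\langle Kh,\{I-(I-G)^m\}Kh\rangle$. It converges to $\|Kh\|^2$. Hence
$$L(h)=\|Kh\|^2-2\langle Kh,g\rangle=\|Kh-\Pi g\|^2-\|\Pi g\|^2.$$
Every minimizing sequence therefore has $Kh_r\to\Pi g$. The mean contrast $\langle w,Kh_r\rangle$ converges to $\langle w,\Pi g\rangle$. Since $\mathrm{ATT}=\langle w,g\rangle$, the formula follows.

(ii) Two densities give the same measurement distribution exactly when their difference is orthogonal to $V$. So $g\in V$ implies Assumption 5.

Conversely, suppose $r=g-\Pi g\ne0$. Since $1=K1\in V$, the positive and negative parts of $r$ have the same integral $a>0$. The probability densities $w^\pm=r_\pm/a$ lie in $L^2(\pi)$ and differ by $r/a$. They give the same measurement distribution, but their mean prognoses differ by $\|r\|^2/a>0$.

(iii) Let the two treatments replace the state by an independent draw from $w^+\pi$ and $w^-\pi$, respectively. The law of $(X^{pre},X^{post})$ is the same under both, and the ATTs differ by $\|r\|^2/a$. $\square$

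## C Training Cohorts Depleted by Treatment

Suppose the untreated trajectories satisfy Assumptions 3 and 4, with $\zeta\le T$, $\lambda\le\bar\lambda$ and a single outcome $Y_j=y_t=Y$. A decision to treat is made at a time $\tau\in[0,T]$, where $\tau=T$ means never. At the first visit after $\tau$, if there is one, the patient gives a last untreated measurement $X^{exit}$ and leaves the cohort. In that case $Y$ is not observed. We assume the following.

1. Given $(Z,Y)$, the time $\tau$ is independent of the visits and measurements.
2. The decision does not foresee the outcome: $\mathbb E[Y\mid\mathcal H_t]=g(Z_t)$ for $t<\zeta$, where $\mathcal H_t$ is generated by $Z_s$ and $\mathbf 1\{\tau\le s\}$ for $s\le t$.
3. For some $\beta>0$, we have $\mathbb P(\tau=T\mid Z,Y)\ge\beta$.

The decision may otherwise depend on the hidden history in any way.

Put $\kappa=2\bar\lambda(1+\beta^{-1/2})$. In rule (3), sum over the observed consecutive pairs of visits and weight term $j$ by $e^{\kappa t_j}$. For a patient who exits, use $h_{\theta_i}(X^{exit})$ as the label. Replace $S$ by $e^{\kappa T}S$ in the step size. As before, $\mathcal D_{obs}$ is an independent sample.

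**Proposition 7.** For the modified rule, Proposition 2 holds with $\delta$ multiplied by $e^{\kappa T/2}\beta^{-1/2}$.

## D Inference Proofs

### D.1 Main text results

***Proof of Lemma 2.*** In (a), $\langle w,f\rangle=\int(v^{post}-v^{pre})\,Gf\,d\pi_*$, and Cauchy–Schwarz applies.

In (b), let $q\le\rho\lambda$ be the total rate and $P$ the sub-Markov jump kernel. Put $u=Gf$. Conditioning on whether a visit or a jump comes first gives $(\lambda+q)u=\lambda f+qPu$, so
$$f=u+(q/\lambda)(u-Pu).$$
The integral $\int(q/\lambda)u^2d\pi$ is the expected sum of $u^2$ over all sojourns of $Z$. The integral $\int(q/\lambda)P(u^2)\,d\pi$ is the same expected sum without the first sojourn. Therefore
$$\|(q/\lambda)Pu\|^2\le\rho\int(q/\lambda)P(u^2)\,d\pi\le\rho\int(q/\lambda)u^2d\pi\le\rho^2\|u\|^2.$$
The triangle inequality gives $\|f\|\le(1+2\rho)\|u\|$. $\square$

Write $e_\theta=Kh_\theta-g$, let $\theta^\circ$ attain $\varepsilon$, and let $A$ be the mean of the matrix (4). By (8) and Lemma 1, for every $\theta$ in the simplex,
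$$(\theta-\theta^\circ)^\top A\theta=\langle e_\theta-e_{\theta^\circ},Ge_\theta\rangle\ge\|Ge_\theta\|_*^2-\varepsilon\|Ge_\theta\|_*.\tag{10}$$

***Proof of Proposition 2.*** Hoeffding's lemma gives
$$\log\sum_k\theta_{ik}e^{-\eta\ell_{ik}}\le-\eta\,\theta_i^\top\ell_i+\tfrac12\eta^2\|\ell_i\|_\infty^2.$$
Summed over $i$, the left sides equal $\log\big(M^{-1}\sum_ke^{-\eta\sum_i\ell_{ik}}\big)$. This is at least $-\log M-\eta\sum_i\ell_i^\top\theta^\circ$. Since $\|\ell_i\|_\infty\le2B^2J_i$, we obtain
$$\frac1N\sum_i\mathbb E(\theta_i-\theta^\circ)^\top\ell_i\le\frac{\log M}{\eta N}+2\eta B^4S^2=2B^2S\sqrt{\frac{2\log M}N}=:R.$$

The weights $\theta_i$ depend only on earlier patients, so $\mathbb E[\ell_i\mid\theta_i]=A\theta_i$. Put $x^2=N^{-1}\sum_i\mathbb E\|Ge_{\theta_i}\|_*^2$. By (10) and Cauchy–Schwarz, $x^2-\varepsilon x\le R$. Hence $x\le\varepsilon+\sqrt R\le\delta$. Convexity gives $\mathbb E\|G(K\hat h-g)\|_*^2\le x^2$.

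Given $\hat h$, the estimator has variance at most $4B^2/n$. By (1) and (2), its bias is at most $\Gamma\|G(K\hat h-g)\|_*$. Taking expectations finishes the proof. $\square$

The estimator does not depend on nearly simultaneous visits. Suppose close pairs are discarded, and let $p$ be their expected number per patient. Each entry of $A$ then changes by at most $2B^2p$. The same proof applies with $2B\sqrt p$ added to $\delta$.

***Proof of Proposition 3.*** It suffices to prove a lower bound for each term separately and to choose the construction for the largest. We use Le Cam's method. Suppose two mixtures of models have ATT equal to $+\Delta$ and $-\Delta$, and their data laws are within total variation distance $1/2$. Then every estimator fails to have the correct sign with probability at least $1/4$ in some model. Its root mean squared error there is at least $\Delta/2$.

In all three constructions, the state is constant, visits occur at rate $1$, and the record ends at rate $1$. There is one outcome $Y\in\{\pm1\}$, with mean $g(Z)$. Thus
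$$\mathbb P(J=j)=2^{-j-1},\qquad \mathbb EJ^2=3,\qquad \pi=\nu,\qquad Gf=f/2,\qquad \Gamma=\sqrt{8/3}\,\|w\|.$$
We take $Z^{pre}\sim\nu$, and treatment redraws the state independently. We always have $w^{post}\le4$, so $\|w\|^2\le3$ and $\Gamma\le3$. Given $J$, the dates carry no information.

*The term $\varepsilon_0$.* Let $Z$ be a fair sign, $X$ constant and $g=\varepsilon_0Z$, with the single candidate $0$. The treatments that set $Z=1$ and $Z=-1$ give identical data and effects $\pm\varepsilon_0$.

*The term $n^{-1/2}$.* Let $X=Z=g(Z)$ be a fair sign, with the identity as candidate. Let the treatments give $Z$ the means $\pm1/(4\sqrt n)$. The Kullback–Leibler divergence between the samples is at most $1/6$, so Pinsker's inequality bounds the total variation distance by $1/2$.

*The term $(\log M/N)^{1/4}$.* Let $m=\lfloor M/2\rfloor$, and define $\gamma>0$ by
$$\gamma^4=\tfrac14\min\{1,\ N^{-1}\log(1+m/4)\}.$$
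The state is $(C,U)$, where $C$ is uniform on $\{1,2,3\}^m$. The measurement is $(C,W)$, where $W$ is a sign with mean $\gamma U$. Models are indexed by $k\le m$ and $\sigma=\pm1$. In model $(k,\sigma)$, set
$$(p,s)=\begin{cases}(1/2,\ \sigma),&C_k\ne3,\\(1,\ -\sigma),&C_k=3.\end{cases}$$
Given $C$, let $U$ equal $-1,0,1$ with probabilities $p/2,\ 1-p,\ p/2$. Let $g=s\gamma U$.

The score $\psi_{k,\sigma}=sW$ satisfies $K\psi_{k,\sigma}=g$. These $2m$ scores are the candidates, so $\varepsilon=0$. Treatment draws a fresh $C$ and sets $U=1$. Then $w^{post}\le4$ and $\mathrm{ATT}=\sigma\gamma/3$. The treated data have the same law in all $2m$ models.

For an untreated patient, reveal $(C,J,W_1,\dots,W_J)$ and $W_0:=Y$, even when $J=0$. Let $\mathbb P_0$ make all the signs fair and independent. Define
$$a=\sum_{I\not\ni0}\gamma^{|I|}\prod_{j\in I}W_j,\qquad b=\sum_{I\ni0}\gamma^{|I|}\prod_{j\in I}W_j,$$
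where $I$ runs over the nonempty subsets of $\{0,\dots,J\}$ of even size. The density of a record with respect to $\mathbb P_0$ is
$$f_{k,\sigma}=1-p+\frac p2\sum_{u=\pm1}(1+us\gamma W_0)\prod_{j=1}^J(1+u\gamma W_j)=1+p(a+sb).$$
Checking the two values of $(p,s)$ gives
$$f_{k,\sigma}=\bar f+\xi_k\Big(\frac{\sigma b}2-\frac a6\Big),\qquad \bar f=1+\frac{2a}3,$$
where $\xi_k=1$ if $C_k\ne3$ and $\xi_k=-2$ otherwise. Under $\mathbb P_0$, the $\xi_k$ are independent of each other and of $(a,b)$, with mean $0$ and variance $2$. Since $1+a$ is an average of two nonnegative products, $\bar f$ is a density with $\bar f\ge1/3$.

Distinct products of signs are orthogonal, and $\mathbb E\binom{J+1}r=2$ for every $r\ge1$. Hence $\mathbb E_0[ab]=0$ and
$$\mathbb E_0[a^2+b^2]=\sum_{r=2,4,\dots}2\gamma^{2r}=\frac{2\gamma^4}{1-\gamma^4}.$$
It follows that $\mathbb E_0[f_{k,\sigma}f_{l,\sigma}/\bar f]=1$ for $k\ne l$, while
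$$\mathbb E_0[f_{k,\sigma}^2/\bar f]\le1+2\cdot3\cdot\tfrac14\,\mathbb E_0[a^2+b^2]\le1+4\gamma^4.$$

For either $\sigma$, mix the law of the $N$ records uniformly over $k$. The chi-squared divergence of this mixture from $\bar f^{\otimes N}$ is at most
$$\frac{(1+4\gamma^4)^N-1}m\le\frac14.$$
Each mixture is therefore within total variation distance $1/4$ of the same law. Le Cam's method gives the lower bound $\gamma/6$. Finally, $\log(1+m/4)$ is at least a universal multiple of $\log M$. $\square$

***Proof of Proposition 4.*** Each entry of (4) has standard deviation at most $2B^2S$. By Chebyshev's inequality, a block average is within $u_N$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median is further away with probability at most $e^{-k_0/8}\le\alpha/(2M^2)$.

Let $d=\mathbb E\hat d$. Hoeffding's inequality also gives $\mathbb P(|\hat d_k-d_k|>s_n)\le\alpha/(2M)$. So with probability at least $1-\alpha$, all entries of $\hat A-A$ are at most $u_N$ in absolute value and $\|\hat d-d\|_\infty\le s_n$. We work on this event.

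Since $\varepsilon=0$, we have $A\theta^\circ=0$ and $d^\top\theta^\circ=\mathrm{ATT}$. Thus $\theta^\circ\in\hat\Theta$, and the interval contains the ATT.

Every $\theta\in\hat\Theta$ has $\|A\theta\|_\infty\le2u_N$. By (10), $\|Ge_\theta\|_*^2\le4u_N$. By (1) and (2), $|\theta^\top d-\mathrm{ATT}|\le2\Gamma\sqrt{u_N}$. The bound on the length follows. $\square$

***Proof of Proposition 5.*** Let $F_t=Kh(Z_t)-y_t$ and $e=Kh-g$, so that $\mathbb E[F_t\mid\mathcal F_t]=e(Z_t)$. By the independence of the noise, (6) and (9),
$$\mathbb E\sum_jr_jr_{j+1}=\mathbb E\int F\,\mathcal GF\,d\Lambda\ge\|Ge\|_*^2.$$
Now apply (1) and (2). If $y_t=g(Z_t)$, the left side equals $\langle e,Ge\rangle$, which by Lemma 1 vanishes exactly when $e=0$. $\square$

### D.2 Depleted training cohorts

***Proof of Proposition 7.*** Fix $\theta$, and write $h=h_\theta$, $e=e_\theta$ and $\omega_t=e^{\kappa t}$. Let $\ell$ be the modified loss vector of one patient. Its terms are indexed by the visits with $t_j<\tau$, and term $j$ has the residual
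$$\{h(X_{j+1})-Y\}-\{h(X^{exit})-Y\}.$$
Here a bracket is zero when its visit does not occur.

Let $F_t=Kh(Z_t)-Y$. The Mecke formula, applied given $(Z,Y,\tau)$, yields
$$\mathbb E(\theta-\theta^\circ)^\top\ell=\mathbb E\int_0^\tau\omega_t\,(e-e_{\theta^\circ})(Z_t)\,\{(\mathcal GF)_t-(\mathcal GF)_\tau\}\,d\Lambda_t.$$
The weight on each $F_s$ is $\mathcal H_s$-measurable. By condition 2, we may replace $F_s$ by $e(Z_s)$. Put
$$\varphi=\mathcal G(e(Z)),\qquad D_t=(\varphi_t-\varphi_\tau)\mathbf 1\{t<\tau\}.$$
Since $e(Z)\,d\Lambda=\varphi\,d\Lambda-d\varphi$ and $D_\tau=0$, integration by parts gives
$$\int\omega\,e(Z)D\,d\Lambda=\int\omega\varphi D\,d\Lambda+\tfrac12D_0^2+\frac\kappa2\int\omega D^2\,dt.\tag{11}$$

On the event $\tau=T$ we have $D=\varphi$. Condition 3 therefore gives $\mathbb E[D_t^2\mid Z,Y]\ge\beta\varphi_t^2$. By Cauchy–Schwarz,
$$\mathbb E\big[|\varphi_tD_t|\bigm|Z,Y\big]\le\beta^{-1/2}\,\mathbb E[D_t^2\mid Z,Y].$$
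Also, $(\kappa/2)\,dt\ge(1+\beta^{-1/2})\,d\Lambda$. So the expectation of (11) is at least
$$x(\theta)^2:=\mathbb E\int\omega D^2d\Lambda+\tfrac12\mathbb ED_0^2\ \ge\ \beta\,\mathbb E\Big[\int\varphi^2d\Lambda+\tfrac12\varphi_0^2\Big]\ \ge\ \beta\|Ge\|_*^2,$$
where the last step uses (5) and (9).

By Cauchy–Schwarz, the term containing $e_{\theta^\circ}$ is at most $e^{\kappa T/2}\varepsilon\,x(\theta)$ in absolute value. Hence
$$\mathbb E(\theta-\theta^\circ)^\top\ell\ge x(\theta)^2-e^{\kappa T/2}\varepsilon\,x(\theta).$$
This replaces (10) in the proof of Proposition 2, where now $\|\ell\|_\infty\le2e^{\kappa T}B^2J$. That proof gives $N^{-1}\sum_i\mathbb E\,x(\theta_i)^2\le e^{\kappa T}\delta^2$. The inequality $x(\theta)^2\ge\beta\|Ge_\theta\|_*^2$ and convexity then give the result. $\square$
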